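# Among graphs of large minimum degree, the complete graph has the worst Swendsen-Wang mixing exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Swendsen-Wang process is a cluster dynamics for the ferromagnetic $Q$-state Potts model. Gore and Jerrum found that, for $Q\ge3$, it mixes slowly on the complete graph at the critical coupling. We ask whether another system with the same number $n$ of sites could be much slower. We show that their example has relaxation time $\exp(d(Q)n+o(n))$, for an explicit constant $d(Q)$, and that the same expression is an upper bound, at every temperature, for all graphs whose minimum degree tends to infinity. For arbitrary graphs and ferromagnetic couplings we prove a slightly weaker bound when $Q$ is large. It determines the worst possible base of the exponential as $\frac12Q^{1/4}+O(\ln Q)$.

## 1 Introduction

The ferromagnetic Potts model assigns one of $Q$ spins to each vertex of a graph, favouring agreement along edges. The process of Swendsen and Wang [17] samples from it by changing the spins of whole clusters at once. For $Q=2$ it mixes in polynomial time on every graph [12]. For $Q\ge3$, Gore and Jerrum [9] proved that it needs $\exp(\Omega(\sqrt n))$ steps on the complete graph $K_n$ with coupling constant $c/n$, where
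$$c=\frac{2(Q-1)\ln(Q-1)}{Q-2}.$$
The bound was extended to an interval of couplings in [2, 7]. Gheissari, Lubetzky and Peres [8] raised it to $\exp(\Omega(n))$, with an unspecified constant.

How much further could one go, given a free choice of graph and temperature? There are upper bounds that are exponential in width parameters of the graph [3, 19]. In terms of $n$ alone, the best bound known to us is $(Q/2)^nn^{O(1)}$, which follows from [12] by changing the weight of a cluster from $2$ to $Q$.

The answer involves a number that appears in [9] in the course of ruling out a stationary point of the free energy:
$$d=d(Q)=\ln\frac Q2-\frac{3Q-2}{4Q}\ln(Q-1).$$
We prove three results about the relaxation time $\tau$, the reciprocal of the spectral gap. In each, $Q\ge3$ is fixed and $n\to\infty$.

- The example of Gore and Jerrum has $\tau\ge\exp(dn-o(n))$ (Proposition 8).
- Every graph whose minimum degree tends to infinity, however slowly, has $\tau\le\exp(dn+o(n))$ for every value of the coupling constant. The same holds for any graph with edge-dependent couplings whose maximum tends to zero. This is our main result (see Proposition 11 for a statement covering both cases).
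- If $Q$ is sufficiently large, every ferromagnetic system on $n$ sites has $\tau\le\exp\big((d+800\,Q^{-1/4}\ln Q)n+o(n)\big)$ (Proposition 12). Here $d=\frac14\ln Q-\ln2+O(Q^{-1}\ln Q)$.

Thus the original counterexample is extremal, to exponential order, among graphs of large minimum degree. For $Q=3$ the worst base in this class is $e^{d(3)}\approx1.00113$, compared with the bound $1.5$ above. We do not know whether the exact exponent $d$ is an upper bound for all graphs.

The complete graph is extremal because $d$ has a second meaning. Suppose a spin is kept with probability $t$ and otherwise randomised. Doing this at every site multiplies pair correlations by $t^2$. The relative entropy of one spin also shrinks by the factor $t^2$, up to an additive error, and the largest possible error is exactly $d$ (Lemma 6). Entropy contraction for this channel was studied by Gu and Polyanskiy [11]. Most of our work lies in passing from one spin to a general system, whose metastable states are unknown.

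## 2 The Potts model

A *system* is a graph $G=(V,E)$ on at most $n$ sites, with a coupling $K_e>0$ on each edge. A configuration $\sigma\in[Q]^V$ has energy and weight
$$U(\sigma)=\sum_{ij\in E}K_{ij}\,1[\sigma_i\ne\sigma_j],\qquad w(\sigma)=e^{-U(\sigma)}.$$
The Gibbs distribution is $\pi=w/Z$, where $Z$ is the total weight. Write $\deg(i)=\sum_jK_{ij}$. The system is *$\kappa$-diffuse* if
$$K_{ij}\le\kappa\max\{1,\deg(i)\}\quad\text{for every site $i$ and every neighbour $j$.}$$
This holds if all couplings are at most $\kappa$. It also holds if all couplings are equal and the graph has minimum degree at least $1/\kappa$.

Implicit constants may depend on $Q$. All estimates are uniform over the systems under discussion.

### 2.1 The Swendsen-Wang process

Put $p_e=1-e^{-K_e}$. The *clusters* of a set of bonds $\omega\subseteq E$ are the components of $(V,\omega)$. Following Edwards and Sokal [6], let
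$$w(\sigma,\omega)=\prod_{e\in\omega}p_e\prod_{e\notin\omega}(1-p_e)$$
if $\sigma$ is constant on each cluster, and $w(\sigma,\omega)=0$ otherwise. Unless another law is specified, $(\sigma,\omega)$ has the law $w(\sigma,\omega)/Z$. Its marginals are $\pi$ and the random cluster measure $\varphi$.

Given $\sigma$, each edge with equal spins is a bond independently with probability $p_e$. Given $\omega$, the clusters have independent uniform spins. One Swendsen-Wang step makes these two draws in turn.

The chains induced on spins and on bonds have the same non-zero eigenvalues, all positive. Hence $\tau=\tau(G)$ is the least constant $\tau\ge1$ for which either, and then both, of
$$\operatorname{Var}f\le\tau\,\mathbb E\operatorname{Var}(f\mid\omega),\qquad \operatorname{Var}g\le\tau\,\mathbb E\operatorname{Var}(g\mid\sigma)\tag{1}$$
hold for all functions $f(\sigma)$ and $g(\omega)$. The total variation mixing time lies between $\Omega(\tau-1)$ and $O(\tau(n+\sum_eK_e))$. Our results therefore apply to it too, provided $\sum_eK_e=e^{o(n)}$.

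Identifying sites may create loops and parallel edges. We allow these, and there will never be more than $n^2$ edges. Deleting loops, or merging parallel edges by adding their couplings, does not change the process on spins.

### 2.2 Single bond updates

Let $\omega_{-e}$ be the state of the edges other than $e$, and put
$$\mathcal E(g)=\sum_e\mathbb E\operatorname{Var}(g\mid\omega_{-e}).$$
Let $\tau_b$ be the least constant $\tau_b\geq1$ such that $\operatorname{Var}g\le\tau_b\,\mathcal E(g)$ for all $g$. We need a crude form of Ullrich's comparisons [19, 20].

**Lemma 1** *We have $\mathbb E\operatorname{Var}(g\mid\sigma)\le\mathcal E(g)\le Qn^2\,\mathbb E\operatorname{Var}(g\mid\sigma)$. Hence $\tau_b\le\tau\le Qn^2\tau_b$.*

**Proof** The bonds are independent given $\sigma$, so the first inequality follows from the Efron-Stein inequality. For the second, it suffices to show that
$$\operatorname{Var}(g\mid\omega_{-e})\le Q\,\mathbb E[\operatorname{Var}(g\mid\sigma,\omega_{-e})\mid\omega_{-e}].$$
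If $\omega_{-e}$ connects the ends of $e$, then $\sigma$ gives no further information about $e$. Otherwise put $v=e^{K_e}-1$, and let $\delta$ be the change in $g$ on adding $e$. The two sides are $\delta^2vQ/(v+Q)^2$ and $\delta^2vQ/((v+Q)(v+1))$. ∎

**Lemma 2** *Let $G'$ be obtained from $G$ by one of the following operations.*

*(i) If a set $P$ of sites is identified, then $\tau(G)\le n^{O(1)}Q^{|P|}\tau(G')$.*

*(ii) If at most $n$ edges, each of coupling at least $L$, are contracted, then $\tau(G)\le n^{O(1)}(1+\delta)^{n+1}\tau(G')$, where $\delta=Q/(e^L-1)$.*

*(iii) If edges of total coupling at most $1$ are deleted, then $\tau(G)\le e\,\tau(G')$.*

**Proof** (i) The ratio of the two random cluster measures varies by a factor of at most $Q^{|P|}$. Variances and expected conditional variances are minima of expected squares. So $\tau_b(G)\le Q^{|P|}\tau_b(G')$, and Lemma 1 applies.

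(ii) Let the edges be $e_1,\dots,e_m$, and put $\omega_j=\omega\cup\{e_1,\dots,e_j\}$. Since $\varphi(\omega\setminus e_j)\le\delta\,\varphi(\omega\cup e_j)$, the law of each $\omega_j$ is at most $(1+\delta)^n\varphi$. Consequently
$$\mathbb E(g(\omega_j)-g(\omega_{j-1}))^2\le(1+\delta)^{n+1}\,\mathbb E\operatorname{Var}(g\mid\omega_{-e_j}),$$
and so $\mathbb E(g(\omega_m)-g(\omega))^2\le n(1+\delta)^{n+1}\mathcal E(g)$.

Conditioning $\varphi$ on the presence of all the $e_j$ gives the random cluster measure of $G'$. If $\bar g$ is the conditional mean of $g$, it follows that $\mathbb E(g(\omega_m)-\bar g)^2\le(1+\delta)^n\tau_b(G')\mathcal E(g)$. Combine the two bounds and use Lemma 1.

(iii) We have $w_G(\sigma)\le w_{G'}(\sigma)$, and $w_G(\sigma,\omega)\ge e^{-1}w_{G'}(\sigma,\omega)$ for every bond set $\omega$ of $G'$. Apply the first form of (1), with both sides multiplied by the partition function. ∎

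A slow system has two sets of bond configurations, one increasing and one decreasing, between which passage is difficult. We find them using an increasing eigenfunction, as in [14], and Maz'ya's dyadic truncation.

**Lemma 3** *Suppose $\tau>Qn^2$, and put $\eta=64Qn^2/\tau$. There is an increasing function $g(\omega)\in[0,1]$ such that $A=\{g=1\}$ and $B=\{g=0\}$ are non-empty, and $f(\sigma)=\mathbb E[g\mid\sigma]$ satisfies*
$$\mathbb E(f-g)^2\le\eta\,\varphi(A)\varphi(B),\qquad \mathbb E(1-f)^2\le32\,\varphi(B).$$

**Proof** The continuous-time chain with Dirichlet form $\mathcal E$ is the heat-bath chain for $\varphi$. It preserves increasing functions [10]. Such functions span the whole space, so one of them has a non-zero projection on the slowest non-constant eigenspace. Running the chain, centring and rescaling shows that this projection is increasing.

Shift the projection to have median zero, and call it $h_0$. Its positive and negative parts satisfy
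$$\mathbb E(h_0^+)^2+\mathbb E(h_0^-)^2\ge\operatorname{Var}h_0=\tau_b\,\mathcal E(h_0)\ge\tau_b\big(\mathcal E(h_0^+)+\mathcal E(h_0^-)\big).$$
So one part, $h$, is non-zero and has $\tau_b\mathcal E(h)\le\mathbb Eh^2$ and $\varphi(h=0)\ge\frac12$.

For $k\in\mathbb Z$ let $h_k=\min\{(2^{-k}h-1)^+,1\}$. These are non-decreasing functions of $h$, and $\sum_k2^kh_k=h$. Therefore
$$\sum_k4^k\big(\tau_b\mathcal E(h_k)+\mathbb Eh_k^2\big)\le2\,\mathbb Eh^2\le32\sum_k4^k\varphi(h_k=1).$$
Choose $k$ with $\varphi(h_k=1)>0$ and $\tau_b\mathcal E(h_k)+\mathbb Eh_k^2\le32\varphi(h_k=1)$. Let $g$ be whichever of $h_k$ and $1-h_k$ is increasing. The first assertion follows from Lemma 1. The second follows from $\mathbb E(1-f)^2\le\mathbb E(1-g)^2$, and is trivial when $\varphi(B)\ge\frac12$. ∎

Whenever Lemma 3 is in use, we write
$$\Delta=\sum_{\sigma,\omega}w(\sigma,\omega)(f(\sigma)-g(\omega))^2,\qquad s_0=\ln\big(Z\varphi(A)\varphi(B)\big).$$
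Then
$$\tau\le64Qn^2\,e^{s_0}/\Delta,\tag{2}$$
and our task is to bound $\Delta$ from below.

### 2.3 Single spin updates

The next lemma compares cluster moves with local ones, in the spirit of [18].

**Lemma 4** *Let $T$ be a tree in $G$, possibly a single site. Group the configurations that are constant on $T$ into classes $C$, according to their spins outside $T$. Then*
$$\sum_C\min_{y\in\mathbb R}\sum_{\sigma\in C}w(\sigma)(f(\sigma)-y)^2\le Q\,\Delta\prod_{e\in T}p_e^{-1}.$$

**Proof** The terms of $\Delta$ with $\omega\supseteq T$ form $\prod_{e\in T}p_e$ times a sum of the same kind for $G/T$. So we may assume that $T$ is a single site $i$.

On a star, the process has relaxation time at most $Q$ (compare [5]). Indeed, the central spin is refreshed at each step, and the differences modulo $Q$ between the leaves and the centre evolve independently of it and of one another. Each difference moves to $0$ with probability at least $1/Q$ from any state.

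Let $\omega'$ record the bonds away from $i$. Given $\omega'$, the system is a star with centre $i$ whose leaves are the other clusters, some possibly with zero coupling. Hence
$$Q\,\mathbb E\operatorname{Var}(f\mid\omega)\ge\mathbb E\operatorname{Var}(f\mid\omega')\ge\mathbb E\operatorname{Var}(f\mid\omega',\sigma_{-i})=\mathbb E\operatorname{Var}(f\mid\sigma_{-i}).$$
The equality holds because $\omega'$ and $\sigma_i$ are independent given the other spins $\sigma_{-i}$. Finally, $\Delta\ge Z\,\mathbb E\operatorname{Var}(f\mid\omega)$. ∎

## 3 The free energy barrier

Write $H$ for entropy, $\mathbf u$ for the uniform distribution on $[Q]$, and
$$I(y\|x)=y\ln\frac yx+(1-y)\ln\frac{1-y}{1-x}.$$

### 3.1 The complete graph

Consider $K_n$ with coupling $c/n$, and put
$$\gamma(x)=\tfrac12cx^2-x\ln x,\qquad\Phi(a)=\sum_{j=1}^Q\gamma(a_j)-\frac c2,\qquad\beta=\frac1{2(Q-1)},\qquad\alpha=\frac12-\beta.$$
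We use three facts from [9, Section 3].

- The configurations with spin classes of sizes $a_1n,\dots,a_Qn$ have total weight $\exp(n\Phi(a)+O(\ln n))$.
- The maximum $\Phi_{\max}$ is attained both at $\mathbf u$ and at a point with largest coordinate $1-1/Q$.
- $\Phi(\frac12,\beta,\dots,\beta)=\Phi_{\max}-d$.

Since $c\alpha=\ln(Q-1)$, we have $\gamma'(\beta)=\gamma'(\frac12)$. As $\gamma'$ is strictly convex, $\hat\gamma(x)=\gamma(x)-\gamma'(\beta)x$ increases on $[0,\beta]$ and decreases on $[\beta,\frac12]$. With $\delta_0=\hat\gamma(\beta)-\hat\gamma(\frac12)>0$, the third fact gives
$$\Phi(a)-\Phi_{\max}=\sum_j\big(\hat\gamma(a_j)-\hat\gamma(\beta)\big)+\delta_0-d.\tag{3}$$

To account for large clusters, define $\psi(0)=0$ and
$$\psi(y)=y\ln\frac{2\sinh(cy/2)}y-\gamma'(\beta)y.$$
Expanding both sides shows that, for $a=y+z$,
$$\psi(y)+\hat\gamma(z)-\hat\gamma(a)=-a\,I\big(y/a\,\|\,1-e^{-cy}\big)\le0.\tag{4}$$
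Equality holds at $(y,z)=(\alpha,\beta)$, so $\psi(\alpha)=-\delta_0$.

**Claim 5** *If $y,z\ge0$ and $y+z\le\frac12$, then $\psi(y)+\hat\gamma(z)\le\hat\gamma(\beta)-\delta_0\min\{1,y/\alpha\}$.*

**Proof** For $y\le\alpha$, use $\hat\gamma(z)\le\hat\gamma(\beta)$ and the fact that $\psi(y)/y$ increases. For $y>\alpha$ we have $z\le\frac12-y<\beta$. Then (4) gives $\psi(y)+\hat\gamma(z)\le\psi(y)+\hat\gamma(\frac12-y)\le\hat\gamma(\frac12)$. ∎

### 3.2 One site

The reduction of (ii) to (i) below is a case of [11, Proposition 17]; we include a short argument. The constant $\rho_0$ is the one in the refined Pinsker inequality of [16].

**Lemma 6** *Let $0\le t\le1$.*

*(i) If $1/Q\le x<1$ and $x\le y\le1$, then $I(x+t(y-x)\,\|\,x)\le t^2I(y\|x)+d$.*

*(ii) Every distribution $a$ on $[Q]$ satisfies $H((1-t)\mathbf u+ta)\ge t^2H(a)+(1-t^2)\ln Q-d$.*

**Proof** (i) Put $z=x+t(y-x)$. By Taylor's formula, $I(z\|x)=(z-x)^2\rho(z)$, where
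$$\rho(z)=\int_0^1\frac{1-s}{v(1-v)}\,ds,\qquad v=x+s(z-x).$$
The function $\rho$ is convex. We must bound $(z-x)^2(\rho(z)-\rho(y))$. If $x\ge\frac12$, then $\rho$ increases on $[x,1]$ and this quantity is at most zero.

Suppose $x<\frac12$, and put
$$\rho_0=\frac{\ln((1-x)/x)}{1-2x},\qquad\xi(z)=I(z\|x)-\rho_0(z-x)^2.$$
Substitution shows that $\xi$ vanishes at $x$ and $1-x$, and that $\xi'$ vanishes at $x$, $\frac12$ and $1-x$. There are no other zeros of $\xi'$, since $\xi''$ has at most two. It follows that $\rho(1-x)=\rho_0$ and $\rho'(1-x)=0$. By convexity, $\rho\ge\rho_0$ everywhere, and $\rho$ increases beyond $1-x$.

Our quantity is therefore at most zero if $z\ge1-x$, and at most $\xi(z)\le\xi(\frac12)$ otherwise. With $m=1-2x$,
$$\xi(\tfrac12)=-\frac12\ln(1-m^2)-\frac m4\ln\frac{1+m}{1-m}=\sum_{j\ge2}\frac{j-1}{2j(2j-1)}\,m^{2j}.$$
This is positive, increases with $m$, and equals $d$ when $x=1/Q$.

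(ii) Put $k(y)=y\ln(Qy)$ and $\chi(y)=k((1-t)/Q+ty)-t^2k(y)$. We must show that $\sum_j\chi(a_j)\le d$. Differentiating twice shows that $\chi$ is concave on $[0,1/Q]$ and convex on $[1/Q,1]$.

While two coordinates exceed $1/Q$, move them apart until the smaller equals $1/Q$. Then replace all coordinates but the largest by their average. Neither operation decreases the sum. For the resulting distribution, the assertion is (i) with $x=1/Q$. ∎

Equality holds in (i) at $x=1/Q$, $y=1-1/Q$, $t=\frac12$. These values describe the two phases of the complete graph and the point midway between them.

### 3.3 Product measures

Consider a system with a distinguished site $o$, whose spin is fixed to $1$, and other sites $1,\dots,m$. For $\theta\in[0,1]^m$, let $\nu_\theta$ be the product measure in which site $i$ takes spin $1$ with probability $\theta_i$, and otherwise takes a uniform spin. With $\theta_o=1$, its mean energy is
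$$\bar U(\theta)=\Big(1-\frac1Q\Big)\sum_{ij\in E}K_{ij}(1-\theta_i\theta_j).$$
Put $F(\theta)=H(\nu_\theta)-\bar U(\theta)$.

**Proposition 7** *Fix $D$, and suppose $\deg(i)\le D$ for $i\ne o$. Any two points $\theta,\theta'\in[0,1]^m$ are joined by a polygonal path in $[0,1]^m$ with $O_D(n^2)$ segments, along which*
$$F\ge\min\{F(\theta),F(\theta')\}-dn-O_D(\sqrt n).$$

**Proof** Use the coordinates $x_i=1/Q+(1-1/Q)\theta_i$. Then $F$ is the sum of the binary entropies of the $x_i$ and a multilinear quadratic polynomial. Each product $x_ix_j$ has a non-negative coefficient, so
$$F(x\vee x')+F(x\wedge x')\ge F(x)+F(x'),\tag{5}$$
where $\vee$ and $\wedge$ denote coordinatewise maximum and minimum. It suffices to join an arbitrary point to a fixed global maximiser $x^*$ without falling more than $dn+O_D(\sqrt n)$ below the initial value.

As a function of $x_i$ alone, $F$ is a constant minus $I(x_i\|y_i)$, where
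$$y_i=\frac{e^{h_i}}{e^{h_i}+Q-1},\qquad h_i=\sum_jK_{ij}\theta_j\in[0,D].$$
Thus $y_i$ lies in a fixed compact subinterval of $[1/Q,1)$, and $F$ increases as $x_i$ moves to $y_i$. Make this move once in each coordinate. Then continue for as long as some move gains at least $1/n$. The range of $F$ is $O_D(n)$, so we stop after $O_D(n^2)$ moves.

At the final point $x$, Pinsker's inequality gives $|x_i-y_i|\le n^{-1/2}$ for all $i$. Hence $\|\nabla F(x)\|_1=O_D(\sqrt n)$. Likewise $\nabla F(x^*)=0$.

There is a quadratic form $q$ such that
$$F(x+v)=F(x)+\nabla F(x)\cdot v+q(v)-\sum_iI(x_i+v_i\|x_i).$$
Let $z\ge x$. Compare $v=t(z-x)$ with $t^2$ times the identity for $v=z-x$. The quadratic terms cancel, and Lemma 6(i) gives
$$F(x+t(z-x))\ge t^2F(z)+(1-t^2)F(x)-dn-O_D(\sqrt n).$$
The same holds with $x^*$ in place of $x$.

Take $z=x\vee x^*$. By (5) and the maximality of $x^*$, we have $F(z)\ge F(x)$. The segments from $x$ to $z$ and from $z$ to $x^*$ complete the path. ∎

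## 4 Dynamics

Section 3 suggests that $dn$ is the largest barrier a system can present. Two things could make this misleading.

- A cluster move might jump over the barrier of the complete graph. Section 4.1 shows that a jump is no cheaper than a climb.
- The metastable states of another system might be far from the measures $\nu_\theta$. Section 4.2 gives a way to connect arbitrary measures. Sections 4.3 and 4.4 apply it to the sets $A$ and $B$ of Lemma 3.

### 4.1 The lower bound

As in [8], we follow the total size of the large clusters. The random graph estimate is of the kind proved in [15].

**Proposition 8** *For $Q\ge3$, the process on $K_n$ with coupling $c/n$ has $\tau\ge\exp(dn-o(n))$.*

**Proof** Call a cluster *large* if it has more than $\sqrt n$ sites. Let $f_0(\sigma)$ indicate that some spin class has more than $n/2$ sites. Let $g_0(\omega)$ indicate that the large clusters cover more than $\alpha n$ sites. The facts quoted in Section 3.1 give $\operatorname{Var}f_0\ge n^{-O(1)}$. By (1), it suffices to prove $\Pr(f_0\ne g_0)\le e^{-dn+o(n)}$.

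*The event $f_0=1$, $g_0=0$.* Condition on $\omega$, with $g_0(\omega)=0$, and on the spins of the large clusters. The size $N_j$ of spin class $j$ is a constant plus a sum of independent variables. Its mean is at most $(\alpha+(1-\alpha)/Q)n=n/2$. Under any exponential tilt its variance is at most $v^2/4$, where $v=n^{3/4}$. We claim that
$$\Pr(N_j>n/2)\le2\Pr(|N_j-n/2|\le2v).$$

If the mean is at least $n/2-v$, this follows from Chebyshev's inequality. Otherwise, assuming the left side is non-zero, apply a positive tilt that makes the mean $n/2-v$. The interval $[n/2-2v,n/2]$ then has probability at least $\frac34$. Undoing the tilt only increases its probability relative to that of $(n/2,n]$. This proves the claim.

Now remove the conditioning. If one class has size $(\frac12+o(1))n$, all the others have size at most $(\frac12+o(1))n$. By (3), such configurations have total probability at most $e^{-dn+o(n)}$.

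*The event $f_0=0$, $g_0=1$.* Condition on $\sigma$, and consider a class of size $an$. Suppose its large clusters cover exactly $yn>0$ sites. These sites are precisely those reachable from some set of $k\le\sqrt n$ seeds.

For fixed seeds, explore the reachable set one site at a time, adding dummy steps if the exploration ends early. After $yn$ steps, each non-seed has been discovered independently with probability $1-e^{-cy}$. So the reachable set has size $yn$ with probability at most
$$\Pr\big(\mathrm{Bin}(an-k,\,1-e^{-cy})=yn-k\big).$$
Summing over the seeds, and removing $k$ from this expression, costs a factor $n^{O(\sqrt n)}$. By (4), the large clusters cover $yn$ sites of the class with probability at most
$$\exp\big(n[\psi(y)+\hat\gamma(a-y)-\hat\gamma(a)]+o(n)\big).$$
This also holds for $y=0$.

The classes behave independently given $\sigma$. By (3), prescribed values $(a_j,y_j)_{j\le Q}$ therefore have probability at most
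$$\exp\Big(n\Big[\sum_j\big(\psi(y_j)+\hat\gamma(a_j-y_j)-\hat\gamma(\beta)\big)+\delta_0-d\Big]+o(n)\Big).$$
On our event, $a_j\le\frac12$ for all $j$ and $\sum_jy_j>\alpha$. Claim 5 bounds the sum by $-\delta_0$. There are only polynomially many choices of the values. ∎

### 4.2 Linking two measures

We say that an event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-n^{\Omega(1)})$. We use two standard tail bounds.

**Lemma 9** *(i) Suppose a function of independent variables changes by at most $c_i$ when the $i$th variable changes. It deviates from its mean by more than $v$ with probability at most $2\exp(-2v^2/\sum_ic_i^2)$.*

*(ii) Let $Y_1,\dots,Y_m\in[Q]$, with $m\le n$, be adapted to a filtration, and let $q_i$ be the law of $Y_i$ given the past. Then w.o.p.*
$$\Big|\sum_i\big(-\ln q_i(Y_i)-H(q_i)\big)\Big|\le n^{2/3}.$$

**Proof** For (i), see [13]. In (ii) the summands $\zeta_i$ are martingale differences. Given the past, $\mathbb Ee^{|\zeta_i|/2}\le\sqrt Q\sum_j\sqrt{q_i(j)}\le Q$. Hence $\mathbb Ee^{\lambda\zeta_i}\le e^{O(\lambda^2)}$ for $|\lambda|\le\frac14$, and Chernoff's method applies. ∎

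Suppose $V$ is partitioned into *blocks*. Some blocks are *frozen* at prescribed spins. The others are *free*, and are numbered $1,\dots,m$. Assume that each free block has a spanning tree $T$ with $\prod_{e\in T}p_e\ge e^{-o(n)}$. We regard elements of $[Q]^m$ as configurations that are constant on blocks.

Given measures $\mu,\mu'$ on $[Q]^m$, draw $X\sim\mu$, $X'\sim\mu'$ and uniform times $t_1,\dots,t_m\in[0,1]$, all independently. The *hybrid* $X^t$ has $i$th coordinate $X_i'$ if $t_i\le t$, and $X_i$ otherwise. Let $a_i$ be the law of $X_i$ given $X_1,\dots,X_{i-1}$, and define $a_i'$ similarly.

We say that $\mu$ and $\mu'$ are *linked at level $s$* if, uniformly in $t\in[0,1]$, w.o.p.
$$\sum_iH\big((1-t)a_i+ta_i'\big)-U(X^t)\ge s.$$
The counting step in the next proof is a pointwise version of Shearer's entropy inequality.

**Lemma 10** *Suppose $\mu$ and $\mu'$ are linked at level $s$, and that $f$ has medians under $\mu$ and $\mu'$ which differ by $\delta\ge n^{-O(1)}$. Then $\Delta\ge e^{s-o(n)}$.*

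**Proof** Put $N=n^3$. Let $\Sigma$ consist of those $\sigma\in[Q]^m$ that differ in one free block from some $\sigma'$ with $w(\sigma')\ge w(\sigma)$ and $|f(\sigma)-f(\sigma')|\ge\delta/N$. Such a pair contributes at least $w(\sigma)\delta^2/(2N^2)$ to its class in Lemma 4. Summing that lemma over the free blocks gives $w(\Sigma)\le e^{o(n)}\Delta$.

Fix $t$. The law of $X_i^t$ given $(X_j,X_j',t_j)_{j<i}$ is $q_i=(1-t)a_i+ta_i'$. By Lemma 9(ii) and the hypothesis, w.o.p.
$$\prod_iq_i(X_i^t)\le w(X^t)\,e^{-s+n^{2/3}}.\tag{6}$$
For fixed $\sigma$, the products $\prod_{i\le j}1[X_i^t=\sigma_i]/q_i(\sigma_i)$ form a supermartingale in $j$, with the convention $0/0=0$. Hence
$$\Pr\big(X^t=\sigma\text{ and (6) holds}\big)\le w(\sigma)\,e^{-s+n^{2/3}}.$$

Now observe the hybrid at the times $0,1/N,\dots,1$. With probability $1-o(1)$, (6) holds at all these times and consecutive hybrids differ in at most one block. With probability at least $\frac14$, we have $|f(X)-f(X')|\ge\delta$. When all this happens, one of the hybrids lies in $\Sigma$. Therefore
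$$\tfrac14-o(1)\le(N+1)\,w(\Sigma)\,e^{-s+n^{2/3}}.\qquad∎$$

### 4.3 Diffuse systems

Step 2 below groups states by their local fields, a device familiar from mean-field approximations to partition functions [1, 4].

**Proposition 11** *For every $Q\ge3$ and $\varepsilon>0$ there are $\kappa>0$ and $n_0$ such that every $\kappa$-diffuse system on $n\ge n_0$ sites has $\tau\le\exp((d+\varepsilon)n)$.*

**Proof** It suffices to obtain the exponent $d+O(\varepsilon)$ for small $\varepsilon$, with an implicit constant depending only on $Q$. Choose $L\ge1$ with $Q/(e^L-1)\le\varepsilon$, and put
$$D=2L/\varepsilon,\qquad\kappa=\varepsilon^4/(9D^2).$$

*Step 1: removing sites of large weighted degree.* Call a site $i$ *heavy* if $\deg(i)>D$. Select each site independently with probability $\varepsilon$. The total coupling from a heavy site $i$ to the selected sites has mean $\varepsilon\deg(i)>2L$ and variance at most $\varepsilon\kappa\deg(i)^2$. It is thus less than $L$ with probability at most $4\kappa/\varepsilon\le\varepsilon$.

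Add the heavy sites for which this happens to the selected set. This shows that there is a non-empty set $P$ of at most $2\varepsilon n+1$ sites, to which every heavy site outside $P$ has total coupling at least $L$.

Identify $P$ to a single site $o$ and merge parallel edges. Then contract the edges from $o$ to the remaining heavy sites. By Lemma 2, this costs a factor $e^{O(\varepsilon n)}$. In the new system, the sites $1,\dots,m$ other than $o$ have $\deg(i)\le D$, and the couplings between them are at most $\kappa D$.

We work with the new system from now on. We may assume that it has $\tau\ge e^{dn}$, and we apply Lemma 3. The blocks are single sites, and only $o$ is frozen, at spin $1$.

*Step 2: reaching a product measure.* Let $C$ be either $A$ or $B$. We construct a measure $\mu_C$ and a point $\theta_C$ such that:

(a) every median of $f$ under $\mu_C$ is within $o(1)$ of the value of $g$ on $C$;

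(b) $F(\theta_C)\ge s_0-O(\varepsilon n)$;

(c) $\mu_C$ and $\nu_{\theta_C}$ are linked at level $s_0-O(\varepsilon n)$.

Call a cluster *big* if it contains $o$ or has more than $1/\varepsilon$ sites. There are at most $\varepsilon n+1$ big clusters. Let $\theta(\omega)\in\{0,1\}^m$ indicate their sites. Let $\mathbf K$ be the matrix of couplings among $1,\dots,m$, and $b$ the vector of couplings to $o$.

For a given $\omega$, form a set $R$ by keeping each site in the support of $\theta(\omega)$ independently with probability $\varepsilon^2$. Each coordinate of $\mathbf K(\theta(\omega)-\varepsilon^{-2}1_R)$ has mean zero and variance at most $\kappa D^2/\varepsilon^2=\varepsilon^2/9$. By Markov's inequality, some set $R=R(\omega)$ satisfies
$$|R|\le3\varepsilon^2n,\qquad\|\mathbf K(\theta(\omega)-\varepsilon^{-2}1_R)\|_1\le\varepsilon n.$$

The pair $(R(\omega),\lfloor b\cdot\theta(\omega)\rfloor)$ takes $e^{O(\varepsilon n)}$ values. It is therefore constant on some $C'\subseteq C$ with $\varphi(C')\ge e^{-O(\varepsilon n)}\varphi(C)$. Let $\Theta$ be the convex hull of $\{\theta(\omega):\omega\in C'\}$. For $\theta,\theta'\in\Theta$,
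$$|\bar U(\theta)-\bar U(\theta')|\le\|\mathbf K(\theta-\theta')\|_1+|b\cdot(\theta-\theta')|\le2\varepsilon n+1.\tag{7}$$

Draw $\omega$ from $\varphi(\cdot\mid C')$. Give spin $1$ to the big clusters and independent uniform spins to the others. Let $X$ be the result, $\mu_C$ its law, and $\theta_C\in\Theta$ the mean of $\theta(\omega)$. The measures $\mu_C$ and $\nu_{\theta_C}$ have the same one-site marginals.

The pair $(X,\omega)$ has density at most $Q^{\varepsilon n+1}/\varphi(C')\le e^{O(\varepsilon n)}/\varphi(C)$ with respect to the Edwards-Sokal law. Under it, the mean of $(f-g)^2$ is at most $e^{O(\varepsilon n)}\eta=o(1)$, which proves (a). The density bound also gives
$$-\ln\mu_C(X)\ge s_0+U(X)-O(\varepsilon n).\tag{8}$$

Form the hybrid of $\mu_C$ and $\nu_{\theta_C}$, and condition on $\omega$. The one-site marginals of $X^t$ are those of $\nu_\theta$, where $\theta=(1-t)\theta(\omega)+t\theta_C\in\Theta$. Two coordinates are independent unless they share a cluster that is not big. The edges joining such pairs have total coupling at most $n\kappa D/\varepsilon\le\varepsilon n$.

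Moreover, $U(X^t)$ is a function of at most $3n$ independent variables, each of influence at most $D/\varepsilon$. By (7) and Lemma 9(i), w.o.p.
$$U(X^t)=\bar U(\theta_C)+O(\varepsilon n).\tag{9}$$

Combining (8), (9) at $t=0$, and Lemma 9(ii), we find that w.o.p.
$$\sum_iH(a_i)\ge s_0+\bar U(\theta_C)-O(\varepsilon n).$$
The left side lies in $[0,n\ln Q]$ and has mean $H(\mu_C)\le H(\nu_{\theta_C})$. So $H(\nu_{\theta_C})$ satisfies the same lower bound, which is (b). These two entropy bounds, the concavity of $H$, and (9) give (c).

*Step 3: crossing the barrier.* The hybrid of $\nu_\theta$ and $\nu_{\theta'}$ has law $\nu_{(1-t)\theta+t\theta'}$. By Lemma 9(i), these measures are linked at level $\min F-n^{2/3}$, where the minimum is over the segment from $\theta$ to $\theta'$.

Apply Proposition 7 to $\theta_B$ and $\theta_A$. With (b) and (c), we obtain a sequence of $O_D(n^2)$ measures from $\mu_B$ to $\mu_A$, in which consecutive measures are linked at level $s_0-dn-O(\varepsilon n)$. Choose a median of $f$ under each. By (a), some two consecutive medians differ by $\Omega_D(n^{-2})$. Lemma 10 gives $\Delta\ge\exp(s_0-dn-O(\varepsilon n))$, and (2) completes the proof. ∎

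### 4.4 Arbitrary systems

With strong couplings, a metastable state need not resemble a product measure on sites. We use instead the uniform measure on the blocks of a suitable partition. Each reduction by one in the number of blocks lowers the barrier by $d$, and this almost pays for the cost of fixing the partition. We have not optimised the constants.

**Proposition 12** *Fix $Q\ge6^{20}$. Every system on $n$ sites has*
$$\tau\le\exp\big((d+400\,e^{-d}\ln Q)\,n+o(n)\big).$$

Since $d>\frac14\ln Q-\ln2$, we have $e^{-d}<2Q^{-1/4}$. This gives the bound stated in the introduction.

**Proof** By Lemma 2(iii), we may assume that all couplings are at least $n^{-2}$. We may also assume $\tau\ge e^{dn}$, and we apply Lemma 3. For a partition $\mathcal P$ of $V$, let $k$ be the number of blocks and $W$ the total coupling between different blocks. Write $W(\omega)$ when the blocks are the clusters of $\omega$.

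*Step 1: bounding the energy.* We show that
$$\varphi\big(W(\omega)>400\,n\ln Q\mid B\big)=o(1).\tag{10}$$

Given $\sigma$, start with each spin value in a group of its own. Repeatedly merge two groups that together occupy at most $n/10$ sites. At the end there are between $2$ and $19$ groups. Each is a single value or occupies at most $n/10$ sites.

For some pair of groups, the edges within the sites they jointly occupy carry energy at least $U(\sigma)/200$. Give all these sites a common value from one of the two groups, and call the result $\sigma^*$. Then $U(\sigma^*)\le U(\sigma)-U(\sigma)/200$. Also $w(\sigma^*,\omega)=w(\sigma,\omega)$ whenever the latter is non-zero.

To recover $\sigma$ from $\sigma^*$, it suffices to specify the sites of the two groups and their old spins. So the map is at most $\Lambda$-to-one, where $\Lambda=3^n(Q+Q^{n/10})^2$. Our assumption on $Q$ gives $d>\ln3+\frac15\ln Q$. Hence $\Lambda\eta$ and $\Lambda Q^{-n}$ both tend to zero.

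If $U(\sigma)>200\,n\ln Q$, then $w(\sigma)\le Q^{-n}w(\sigma^*)$. If $\omega\in B$, then
$$1\le2(f(\sigma^*)-g(\omega))^2+2(1-f(\sigma^*))^2.$$
Summing against $w(\sigma,\omega)/Z$ and using Lemma 3,
$$\Pr\big(U(\sigma)>200\,n\ln Q,\ \omega\in B\big)\le2\Lambda\,\mathbb E(f-g)^2+2\Lambda Q^{-n}\,\mathbb E(1-f)^2=o(\varphi(B)).$$
Given $\omega$, the non-negative variable $W(\omega)-U(\sigma)$ has mean $W(\omega)/Q$. So $U(\sigma)\ge W(\omega)/2$ with conditional probability at least $\frac12$, and (10) follows.

*Step 2: choosing a partition.* Let $\Gamma(\mathcal P)$ be the probability that every block is internally connected when edges are retained independently with probabilities $p_e$. Under $\varphi$, the partition into clusters equals $\mathcal P$ with probability $Q^ke^{-W}\Gamma(\mathcal P)/Z$.

Put $\lambda=e^{-d}$ and $\ell(\mathcal P)=d(n-k)+\lambda W$. Then
$$\sum_{\mathcal P}\Gamma(\mathcal P)\,e^{-\ell(\mathcal P)}\le1.\tag{11}$$
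To see this, retain edges independently with probabilities $1-e^{-\lambda K_e}\ge\lambda p_e$. No edge between blocks is retained with probability $e^{-\lambda W}$. All blocks are internally connected with probability at least $\lambda^{n-k}\Gamma(\mathcal P)$, because a spanning forest with $n-k$ edges survives thinning at rate $\lambda$ with probability $\lambda^{n-k}$. So each term of (11) is at most the probability that the components form the partition $\mathcal P$.

Call $\mathcal P$ *good* if:

(i) $W\le400\,n\ln Q$;

(ii) independent uniform spins on the blocks give $f>\frac13$ with probability at most $\sqrt\eta$;

(iii) $k\ln Q-W\ge s_0-\ell(\mathcal P)-\ln8$.

Consider the partition into clusters under $\varphi(\cdot\mid B)$. It fails (i) with probability $o(1)$, by (10). It fails (ii) with probability at most $9\sqrt\eta$, by Lemma 3 and Markov's inequality. It fails (iii) with probability at most $\frac18$, by (11).

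The event $A$ is increasing and $B$ is decreasing. By the FKG inequality and Strassen's theorem [10], we can couple $\omega^-\sim\varphi(\cdot\mid B)$ and $\omega^+\sim\varphi(\cdot\mid A)$ so that $\omega^-\subseteq\omega^+$. Obtain $\sigma$ by giving uniform spins to the clusters of $\omega^+$. By Lemma 3, $\Pr(f(\sigma)<\frac23)\le9\eta$.

Let $\Sigma_{\mathcal P}$ be the set of configurations that are constant on the blocks of $\mathcal P$ and have $f\ge\frac23$. With probability at least $\frac12$, the clusters of $\omega^-$ form a good partition $\mathcal P$ and $\sigma\in\Sigma_{\mathcal P}$. In that case $\omega^+$ connects each block internally.

For fixed $\mathcal P$, the event that $\sigma\in\Sigma_{\mathcal P}$ and the bonds connect each block internally has Edwards-Sokal probability $\pi(\Sigma_{\mathcal P})\Gamma(\mathcal P)$. Therefore
$$\tfrac12\varphi(A)\le\sum_{\mathcal P\text{ good}}\pi(\Sigma_{\mathcal P})\,\Gamma(\mathcal P).$$
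Comparing with (11), we find a good partition with $\Gamma(\mathcal P)>0$ and
$$w(\Sigma_{\mathcal P})\ge\tfrac12e^{s_0-\ell(\mathcal P)}.\tag{12}$$

*Step 3: crossing the barrier.* Freeze the blocks of $\mathcal P$ that have more than $\sqrt n$ sites, or total coupling more than $\sqrt n$ to other blocks. By (i), there are $O(\sqrt n)$ of these. Each free block has a spanning tree $T$ with $\prod_{e\in T}p_e\ge(2n^2)^{-\sqrt n}=e^{-o(n)}$.

Choose the frozen spins so that the part $\Sigma'$ of $\Sigma_{\mathcal P}$ agreeing with them has $w(\Sigma')\ge e^{-o(n)}w(\Sigma_{\mathcal P})$. Let $\mu$ be uniform on the free blocks, and let $\mu'=\pi(\cdot\mid\Sigma')$. By (ii), $\mu(f>\frac13)\le Q^{O(\sqrt n)}\sqrt\eta=o(1)$. So the medians of $f$ under $\mu$ and $\mu'$ differ by at least $\frac13$.

In the hybrid, an edge between blocks takes both its spins from $X'$ with probability at least $t^2$, where frozen spins count as coming from $X'$. Hence $\mathbb E[U(X^t)\mid X']\le t^2U(X')+(1-t^2)W$. Given $X'$, the pairs $(X_i,t_i)$ are independent, and their squared influences sum to at most $2W\sqrt n=O(n^{3/2})$. By Lemma 9(i), w.o.p.
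$$U(X^t)\le t^2U(X')+(1-t^2)W+n^{4/5}.$$

By Lemma 9(ii), w.o.p. $\sum_iH(a_i')\ge-\ln\mu'(X')-n^{2/3}$, and $-\ln\mu'(X')=U(X')+\ln w(\Sigma')$. Lemma 6(ii), applied to the $k-o(n)$ free blocks, now gives w.o.p.
$$\sum_iH((1-t)\mathbf u+ta_i')\ge t^2\big(U(X')+\ln w(\Sigma')\big)+(1-t^2)k\ln Q-dk-o(n).$$

Subtract the energy bound, and use (12) and (iii). The terms in $U(X')$ cancel, and $\mu,\mu'$ are linked at level
$$s_0-\ell(\mathcal P)-dk-o(n)=s_0-dn-\lambda W-o(n).$$
The result follows from Lemma 10, (2) and (i). ∎

The complete graph is $1/(n-1)$-diffuse, so Propositions 8 and 11 show that the example of Gore and Jerrum has $\tau=\exp(dn+o(n))$. If $\tau_n^*$ is the supremum of $\tau$ over all ferromagnetic systems on $n$ sites, Propositions 8 and 12 show that both the lower and upper limits of $(\tau_n^*)^{1/n}$ are $\frac12Q^{1/4}+O(\ln Q)$ as $Q\to\infty$, with an absolute implicit constant. We conjecture that both limits equal $e^{d(Q)}$ for every $Q\ge3$.
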